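\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\order}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}

\title{The Price of Carry-Over: Minimax Regret of Nonparametric Dynamic Pricing with Storable Inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
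We study pricing with censored demand and adversarial supply when unsold goods stay on the shelf. For goods that perish after one round, \citet{zhang2026} showed that the minimax regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$, assuming only that expected sales do not increase with price. We determine the minimax regret under the same assumption when inventory carries over and the benchmark is the optimal dynamic policy. The adversary announces delivery and expiry calendars season by season, and stock is sold oldest first. On a fine price grid of polynomial size, the answer is $\widetilde\Theta(\min\{DT^{2/3},T^{5/6}\})$, where $D$ is the largest number of items demanded in a round and revenue per round is normalized to at most one. For divisible goods the exponent thus rises from $2/3$ to $5/6$, and with a continuum of prices regret becomes linear. Both lower bounds need only a two-round shelf life. Longer storage costs nothing more: the regret of our algorithm, Tube-UCB, does not depend on shelf lives, storage capacity or season lengths, and it holds on a single trajectory with no resets. The key is a structural theorem. Every calendar has a depletion path, computable without any knowledge of demand, such that planning within distance $\order(R)$ of it loses only $\order(1/R)$ per round against the stochastic optimum.
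\end{abstract}

\section{Introduction}

A seller with limited stock uses price to earn revenue today and to decide how much is left for tomorrow. The second role is the subject of classical revenue management \citep{gallego1994}. When demand is unknown, the seller must also learn it, and stockouts hide part of the data.

Two recent papers study this learning problem when supply is outside the seller's control. \citet{xu2026} obtain $\otil(\sqrt T)$ regret for linear demand with additive noise.\footnote{$\otil(\cdot)$ and $\widetilde\Theta(\cdot)$ hide logarithmic factors.} \citet{zhang2026} replace that structure with one shape constraint, monotonicity of expected sales in price, and prove that $T^{2/3}$ is then the optimal rate. In both papers all unsold stock is destroyed after every round, so the second role of price disappears. Few goods behave this way. Even the fruit that motivates \citet{xu2026} keeps for two to four days.

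Carry-over creates two difficulties. First, a price must now be judged by the whole distribution of leftover stock, and the value of leftovers need not be concave. A slightly lower price is therefore no longer a safe substitute, and the usual price discretization fails. Second, a decision can matter for as long as stock lasts, which may be the entire horizon. General reinforcement-learning bounds grow with this memory. Comparison with a fluid relaxation does not help either, because with short shelf lives the fluid value can exceed the optimal revenue by $\Omega(T)$. We are led to the following question.

\begin{center}
\emph{Is monotonicity of expected sales still enough for learning when inventory carries over,\\ and how does the minimax regret depend on how long the goods keep?}
\end{center}

\paragraph{Contributions.}
We settle this question up to logarithmic factors for first-in-first-out supply. Let $M$ be the number of allowed prices and $D$ the largest number of items demanded in a round, with $D=\infty$ for divisible goods.

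\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:tube}, we show that planning can be confined to a tube of radius $4R$ around a demand-independent path, at a cost of $19/R$ per round (Theorem~\ref{thm:tube}). The comparison is with the optimal stochastic policy, for every calendar and all bounded demand laws.

\item In Section~\ref{sec:ucb}, we combine this with optimism and a bisection over prices. The resulting algorithm has regret $\otil(\min\{DT^{2/3},T^{5/6}\})$, with logarithmic dependence on $M$ and no dependence on the calendars (Theorem~\ref{thm:upper}).

\item In Section~\ref{sec:lower}, we prove a matching lower bound for $M\ge1000T$ (Theorem~\ref{thm:lower}). The new exponent already appears when the same lot arrives every two rounds and demand is uncensored. With continuous prices, the same construction forces linear regret.
\end{itemize}

In the worst case, the second round of shelf life therefore multiplies regret by $\widetilde\Theta(\min\{D,T^{1/6}\})$, and all further rounds are free.

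\subsection{Related Work}

\paragraph{Adversarially censored pricing.}
The closest work is \citet{zhang2026}. We take from it the demand assumption, the idea of sharing each sale among all thresholds below the inventory, and the summation of the resulting confidence radii. Their analysis and that of \citet{xu2026} optimize each round separately. In joint pricing and inventory control \citep{chen2021,chen2024}, the seller chooses the replenishment, whereas our seller controls only the price.

\paragraph{Learning with limited supply.}
Pricing a single initial stock under unknown demand was studied by \citet{besbes2009}, \citet{babaioff2015} and \citet{badanidiyuru2018}. The last two obtain the exponent $2/3$ for unit demand. \citet{kumar2022} allow stochastic replenishment. These analyses rest on a fluid relaxation or a fixed-price benchmark. \citet{denboer2015} compete with the optimal policy over repeated finite seasons under parametric demand. General results for repeated stochastic problems \citep{agarwal2024,wan2024} cover censored feedback, but their bounds grow polynomially with the size of an episode. Our bound remains sublinear when one season fills the whole horizon.

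\paragraph{Techniques.}
Our reference path is the taut string of deterministic production smoothing, which is known to be optimal for all convex costs at once \citep{modigliani1955,dantzig1971,veinott1971}. What we add is its comparison with the stochastic optimum. Optimism over models with a doubling rule comes from \citet{jaksch2010}, and limiting the span of optimistic values from \citet{bartlett2009} and \citet{fruit2018}. Our bisection is related to zooming \citep{kleinberg2008}, and our lower bound contains many copies of noisy binary search \citep{karp2007}. Finally, monotonicity of expected sales is the increasing concave order on demand. Under that order, with i.i.d.\ covariates and Lipschitz conditions, \citet{henzi2023} estimates conditional distribution functions at rate $\otil(n^{-1/6})$, and at rate $\otil(n^{-1/3})$ for integer responses. These upper bounds on estimation error parallel our two regimes.

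\section{Problem Formulation}\label{sec:model}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\Delta x_h=x_h-x_{h-1}$. For a law $\nu$ on $[0,1]$, let $s_\nu(u)=\E_{y\sim\nu}\min\{y,u\}$.

\paragraph{Problem setting.}
There are $T\ge2$ rounds and $M\ge2$ prices $0\le q_1<\dots<q_M=1$. The rounds are divided into consecutive \emph{seasons}. At the start of a season the environment, which may use the observed history, announces a \emph{calendar}. This consists of a length $H$ and two nondecreasing sequences with
\[
A_0=E_0=0,\qquad E_h\le A_h\ \ (h\in[H]),\qquad E_H=A_H.
\]
Here $A_h$ is the total size of the lots delivered by the start of the season's $h$-th round, and $E_h$ is the total size of the lots that expire by its end. Lots expire in order of delivery and are sold oldest first. Lot sizes and shelf lives are otherwise arbitrary. A limit $B$ on overnight storage is expressed by raising $E_h$ to $\max\{E_h,A_h-B\}$.

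The state is the \emph{position} $Z_h\in[E_h,A_h]$, the quantity sold or discarded so far in the season, with $Z_0=0$. If round $t$ is the $h$-th round of its season, the learner posts $p_t=q_{m_t}$, and
\[
\gamma_t=A_h-Z_{h-1},\qquad X_t=\min\{Y_t(p_t),\gamma_t\},\qquad Z_h=\max\{E_h,Z_{h-1}+X_t\}.
\]
The learner sees the inventory $\gamma_t$ and the sales $X_t$, and earns $p_tX_t$. The demand functions $Y_t(\cdot)$ take values in $[0,1]$ and have a common unknown law. Each $Y_t(\cdot)$ is independent of the $\sigma$-algebra $\calG_t$ generated by the past, the current calendar and $p_t$.

The known parameter $D\in\{1,2,\dots\}\cup\{\infty\}$ describes divisibility. If $D<\infty$, all demands and calendar entries are multiples of $1/D$. If $D=\infty$, they are unrestricted. Let $s(p,u)=\E\min\{Y_t(p),u\}$.

\begin{assumption}[Monotone expected sales; \citealp{zhang2026}]\label{as:mono}
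For each $u\in[0,1]$, the function $p\mapsto s(p,u)$ is nonincreasing.
\end{assumption}

\paragraph{Goal.}
For a calendar, let $V\le H$ be the largest expected revenue of a nonanticipating pricing policy that knows the demand laws. The learner seeks to minimize the expectation of
\[
\Reg_T=\sum_{\text{seasons}}V-\sum_{t=1}^Tp_tX_t .
\]

\subsection{Relation to the one-round model of \texorpdfstring{\citet{zhang2026}}{Zhang et al.}}

Seasons of length one give the model of \citet{zhang2026}, with maximum price and inventory normalized to one. There, a uniform grid of $T$ prices changes the benchmark by at most one, so the price continuum is harmless. With carry-over it is not (Theorem~\ref{thm:lower}), which is why we track $M$. At the other extreme, one season with a single lot is pricing with limited supply.

Some advance notice of supply is needed even when demand is known. Let demand equal $1$ at price $3/4$ and $1/2$ at price $1$. A lot of size one must be sold within two rounds, and with probability $1/2$ a second such lot arrives unannounced for the second round. The right opening price is $3/4$ if it arrives and $1$ otherwise, and either mistake costs $1/4$. Any seller therefore loses $1/8$ per season on average against the informed benchmark.

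Our results rely on the ordering of expiry dates and do not cover holding costs.

\section{Algorithm}

An optimistic learner plans with the most favorable plausible demand and replans as data arrive. Each change of plan can cost as much as the old and new value functions disagree about the current stock, and with large stocks this can be of order $T$. Section~\ref{sec:tube} modifies the value functions so that they never disagree by more than $\order(R)$, up to an additive constant. Section~\ref{sec:ucb} builds the learner on top of them.

\subsection{Warm-Up: planning in a tube when demand is known}\label{sec:tube}

Fix a calendar. Let $z^\circ$ minimize $\sum_h(\Delta z^\circ_h)^2$ subject to $E_h\le z^\circ_h\le A_h$ for $0\le h\le H$. This is the taut string between the two curves. Since at most one unit of stock is sold per round, we cap its slope and define
\[
\rho_h=\min\{\Delta z^\circ_h,1\},\qquad z_0=0,\qquad z_h=\max\{E_h,z_{h-1}+\rho_h\}.
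\]
For $R\ge1$, the \emph{tube} is $I_h=[E_h,A_h]\cap[z_h-4R,z_h+4R]$. It contains $z_h$ (Lemma~\ref{lem:path}) and does not depend on demand.

For a continuation value $f$ on $[E_h,A_h]$, the payoff at position $x\in[E_{h-1},A_{h-1}]$, price $p$ and demand $y$ is
\[
g_h[f](x,p,y)=p\min\{y,A_h-x\}+f\bigl(\max\{E_h,\ x+\min\{y,A_h-x\}\}\bigr).
\]
Suppose that each price $q_m$ has a nonempty set $\calD_m$ of candidate laws, which will always be a singleton or a polytope. The \emph{tube values} of these sets are given by $U_H=0$ and
\begin{equation}\label{eq:dp}
Q_h(x,m,\nu)=\E_{y\sim\nu}\,g_h[U_h](x,q_m,y),\qquad
U_{h-1}(x)=\max_{m,\ \nu\in\calD_m}Q_h(\bar x,m,\nu)-(x-\bar x)_+,
\end{equation}
where $\bar x$ is the point of $I_{h-1}$ nearest to $x$. Inside the tube this is the Bellman equation. Outside, surplus stock is valued at zero and missing stock at the top price. We write $W_h$ for the tube values when each $\calD_m$ contains only the true law.

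\begin{theorem}\label{thm:tube}
For every calendar, all demand laws on $[0,1]$ and every $R\ge1$, we have $W_0(0)\ge V-19H/R$.
\end{theorem}

The proof is in Appendix~\ref{app:tube}. An optimal policy can wander far from $z$, so we clip its path to a moving window around $z$. While the optimal path is inside the window we copy its prices. While it is outside we use the fluid-optimal prices, and duality shows that nothing is lost during such excursions. Each crossing of the window's edge costs $\order(1)$. Choosing the width of the window at random makes the expected number of crossings $\order(H/R)$.

\subsection{Tube-UCB with \texorpdfstring{$\otil(\min\{DT^{2/3},T^{5/6}\})$}{optimal} expected regret}\label{sec:ucb}

Set
\[
\varepsilon=\min\Bigl\{1,\Bigl(\frac{\log M\log T}{T}\Bigr)^{1/3}\Bigr\},\qquad R=\frac1\varepsilon,\qquad J=\min\{D,\lceil\varepsilon^{-1/2}\rceil\},\qquad L=2\log(2T),
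\]
and let $u_j=j/J$ for $0\le j\le J$.

\paragraph{Plausible laws.}
For $j\in[J]$, let $N_{m,j}$ count the rounds so far with $m_t=m$ and $\gamma_t\ge u_j$. Each of them reveals $\min\{Y_t(q_m),u_j\}=\min\{X_t,u_j\}$. The algorithm works from a \emph{snapshot}, which stores the counts $\bar N_{m,j}$, the averages $\hat s_{m,j}$ of these observations (zero if there are none), and the radii $C_{m,j}=\sqrt{L/\max\{1,\bar N_{m,j}\}}$. Let $\calD_m$ be the set of laws $\nu$ on $\{u_0,\dots,u_J\}$ with
\begin{equation}\label{eq:plausible}
\hat s_{b,j}-C_{b,j}\le s_\nu(u_j)\le\hat s_{a,j}+C_{a,j}\qquad\text{for all }a\le m\le b\text{ and }j\in[J].
\end{equation}
If this set is empty, let $\calD_m$ consist of all laws on the grid.

\paragraph{Why the optimistic price is not posted directly.}
The optimistic plan may request a new price in every round, since an untried price looks favorable until its neighbors on both sides are known. We therefore bracket the requested price by bisection and post an endpoint of the bracket. A bracket is split only when its endpoints are demonstrably different. The test uses
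\[
B_m(\gamma)=\frac1J\sum_{j\in[J]:u_j\le\gamma}C_{m,j},\qquad
\widehat G_{a,b}(\gamma)=q_b-q_a+\frac1J\sum_{j\in[J]:u_j\le\gamma}(\hat s_{a,j}-\hat s_{b,j}).
\]

\begin{algorithm}[ht]
\caption{Tube-UCB}\label{alg}
Set all counts to zero and take a snapshot\;
\For{$t=1,\dots,T$, where round $t$ is the $h$-th round of its season}{
Let $U,Q$ solve \eqref{eq:dp} for the current calendar and the current sets $\calD_m$\;
Choose $(\tilde m_t,\tilde\nu_t)$ maximizing $Q_h(Z_{h-1},m,\nu)$ over $m\in[M]$ and $\nu\in\calD_m$\;
Set $(a,b)=(1,M)$\;
\While{$a<\tilde m_t<b$ and $\widehat G_{a,b}(\gamma_t)>B_a(\gamma_t)+B_b(\gamma_t)+\varepsilon$}{
Let $c=\lfloor(a+b)/2\rfloor$; set $b=c$ if $\tilde m_t\le c$, and $a=c$ otherwise\;}
If $\tilde m_t\in\{a,b\}$, set $m_t=\tilde m_t$; otherwise choose $m_t\in\arg\max_{m\in\{a,b\}}B_m(\gamma_t)$\;
Post $q_{m_t}$, observe $X_t$, and update the counts\;
If $N_{m,j}\ge\max\{1,2\bar N_{m,j}\}$ for some $(m,j)$, take a new snapshot\;
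}
\end{algorithm}

Monotonicity limits the number of distinct posted prices to $\otil(1/\varepsilon)$. There are thus $\otil(J/\varepsilon)$ snapshots, each costing $\order(R)$. Expected sales are learned to average accuracy $\order(\varepsilon)$, and passing from expected sales to the expectation of a Lipschitz payoff multiplies this error by $J$. Rounding demand to the grid costs $\order(1/J)$ per round unless $J=D$. These terms add up to the following bound, proved in Appendix~\ref{app:ucb}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:mono}, against any adaptive choice of calendars, Algorithm~\ref{alg} satisfies
\[
\E[\Reg_T]=\order\Bigl(\min\bigl\{DT^{2/3}(\log M\log T)^{1/3},\ T^{5/6}(\log M\log T)^{1/6}\bigr\}\Bigr),
\]
where the implied constant is universal.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

The factor $J$ lost in passing from expected sales to general payoffs cannot be avoided.

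\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$, $M\ge1000T$ and $q_m=m/M$. In each case below, every learner has the stated regret on some instance satisfying Assumption~\ref{as:mono}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $D\ge1280$, then $\E[\Reg_T]\ge c\min\{T,\ DT^{2/3}\log^{1/3}(M/T),\ T^{5/6}\log^{1/6}(M/T)\}$.
\item If $D\ge1280$ and the price set is instead $[0,1]$, then $\E[\Reg_T]\ge cT$.
\item For every $D$, $\E[\Reg_T]\ge cT^{2/3}$.
\end{enumerate}
Parts (a) and (b) use identical two-round seasons with a single lot, and hold even if demand is fully observed.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A range of low prices makes the value of leftover stock a sawtooth, so that even leftovers are worth slightly more than odd ones. The high prices are nearly equally good in the first round, except for one whose demand is sometimes even. Its demand is a mean-preserving spread of the demand just below it, and Assumption~\ref{as:mono} allows this wherever the purchase probability drops slightly. We plant many tiny drops at unknown prices, and the learner must locate them one by one.

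For uniform grids with $1000T\le M\le T^{\order(1)}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax regret is $\widetilde\Theta(\min\{DT^{2/3},T^{5/6}\})$ for every $D$. For $D\ge1280$ and $M\ge T^2$ they also match in their dependence on $M$, up to the trivial cap $T$. The remaining gap is then a factor $\order(\log^{1/3}T)$.

\appendix

\section{Omitted Details in Section~\ref{sec:tube}}\label{app:tube}

Call a function $f$ on an interval \emph{regular} if it is nonincreasing and $1$-Lipschitz. Equivalently, $f(x')\ge f(x)-(x'-x)_+$ for all $x,x'$. We first prove Theorem~\ref{thm:tube}, and then the two elementary lemmas that it uses.

\subsection{Proof of Theorem~\ref{thm:tube}}

We index rounds by $h\in[H]$ throughout.

\paragraph{Step 1: shadow prices.}
Let $\mu_m=\E Y_1(q_m)$ and $\varphi(\lambda)=\max_m(q_m-\lambda)\mu_m$ for $\lambda\in[0,1]$. The function $\varphi$ is $1$-Lipschitz, and it is nonnegative because $q_M=1$. Since $-a_+=\min_{\lambda\in[0,1]}(-\lambda a)$, the minimax theorem gives
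\begin{equation}\label{eq:dual}
\max_{\pi}\Bigl\{\sum_m\pi(m)q_m\mu_m-\Bigl(\sum_m\pi(m)\mu_m-\rho\Bigr)_+\Bigr\}=\min_{\lambda\in[0,1]}\{\lambda\rho+\varphi(\lambda)\},
\end{equation}
where $\pi$ ranges over distributions on $[M]$. For $\rho=\rho_h$, let $\pi_h$ be a maximizer, let $\lambda_h$ be the smallest minimizer, and put $\bar\mu_h=\sum_m\pi_h(m)\mu_m$.

If $\lambda,\lambda'$ are minimizers for $\rho,\rho'$, adding the two optimality inequalities gives $(\lambda-\lambda')(\rho-\rho')\le0$. Also, $\rho_h=1$ implies $\lambda_h=0$. Lemma~\ref{lem:path} therefore yields
\begin{equation}\label{eq:slack}
\lambda_{h+1}>\lambda_h\Rightarrow z_h=E_h,\qquad
\lambda_{h+1}<\lambda_h\Rightarrow z_h=A_h,\qquad
\lambda_h>0\Rightarrow\Delta z_h=\rho_h .
\end{equation}
In all cases $\Delta z_h\ge\rho_h\ge0$.

\paragraph{Step 2: a path in the tube.}
Run a deterministic optimal policy, with prices $p^*_h$, sales $X^*_h$ and positions $Z_h$. Put $e_h=Z_h-z_h$, so that $e_0=e_H=0$. The map $v\mapsto\max\{E_h,v\}$ is nondecreasing and $1$-Lipschitz, so $e_h$ lies between $0$ and $e_{h-1}+X^*_h-\rho_h$. Hence
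\begin{equation}\label{eq:step}
\min\{0,e_{h-1}\}-1\le e_h\le\max\{0,e_{h-1}\}+1 .
\end{equation}

Independently draw a price $\tilde p_h$ with index distributed as $\pi_h$, and let $\widetilde Y_h=Y_h(\tilde p_h)$ and $\xi_h=\widetilde Y_h-\bar\mu_h$. Starting from $w_0=0$, let $w_h$ be the point of $[-R,R]$ nearest to $w_{h-1}+\xi_h$, and put $r_h=w_{h-1}+\xi_h-w_h$. Then $|\Delta w_h|\le1$ and $(w_{h-1}+\xi_h)^2\ge w_h^2+2R|r_h|$. The $\xi_h$ are independent and centered, with variance at most $1/4$. Taking expectations and summing gives
\begin{equation}\label{eq:push}
\E\sum_h|r_h|\le\frac H{8R}.
\end{equation}

Draw $\theta$ uniformly from $[2R,3R]$, independently of everything else. The \emph{window} $[w_h-\theta,w_h+\theta]$ contains $[-1,1]$ and lies in $[-4R,4R]$. Let $o_h$ be its point nearest to $e_h$, and set
\[
x_h=z_h+o_h,\qquad d_h=e_h-o_h=Z_h-x_h .
\]
Since $o_h$ lies between $0$ and $e_h$, we have $x_h\in I_h$. Moreover $d_0=d_H=0$, and a nonzero $d_h$ has the sign of $e_h$. Now $z_h=E_h$ forces $e_h\ge0$ and $z_h=A_h$ forces $e_h\le0$, so \eqref{eq:slack} gives
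\begin{equation}\label{eq:parts}
\sum_{h=1}^H\lambda_h\Delta d_h=\sum_{h=1}^{H-1}(\lambda_h-\lambda_{h+1})d_h\le0 .
\end{equation}
Below, $\E_h$ denotes expectation given $\theta$ and all draws from rounds before $h$.

\paragraph{Step 3: a lower bound on $W_0(0)$.}
Let $p_h=p^*_h$ if $d_{h-1}=0$, and $p_h=\tilde p_h$ otherwise. Define
\[
X_h=\min\{Y_h(p_h),A_h-x_{h-1}\},\qquad \psi_h=p_hX_h-(X_h-\Delta x_h)_+ .
\]
The function $W_h$ is regular (Lemma~\ref{lem:regular}) and $x_h\ge E_h$, so $g_h[W_h](x_{h-1},p_h,Y_h(p_h))\ge\psi_h+W_h(x_h)$. As $x_{h-1}\in I_{h-1}$, recursion \eqref{eq:dp} gives $W_{h-1}(x_{h-1})\ge\E_h[\psi_h+W_h(x_h)]$. Thus $W_0(0)\ge\E\sum_h\psi_h$. Together with \eqref{eq:parts}, this shows
\begin{equation}\label{eq:gamma}
W_0(0)-V\ge\E\sum_h\Gamma_h,\qquad\text{where }\ \Gamma_h=\psi_h-p^*_hX^*_h+\lambda_h\Delta d_h .
\end{equation}

\paragraph{Step 4: bounding $\Gamma_h$.}
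Define
\[
\Xi_h=\tilde p_h\widetilde Y_h-(\bar\mu_h-\rho_h)_+-\lambda_h\xi_h-\lambda_h\rho_h-(p^*_h-\lambda_h)X^*_h .
\]
By \eqref{eq:dual}, $\E_h\Xi_h=\varphi(\lambda_h)-(p^*_h-\lambda_h)\E_hX^*_h$. This is nonnegative: if $p^*_h\ge\lambda_h$ use $X^*_h\le Y_h(p^*_h)$, and otherwise use $\varphi\ge0$. Also $\Xi_h\le2$, because $\tilde p_h\widetilde Y_h-\lambda_h\xi_h=(\tilde p_h-\lambda_h)\widetilde Y_h+\lambda_h\bar\mu_h\le1$. There are three cases.

\emph{Case 1: $d_{h-1}=0$.} Then $X_h=X^*_h\le\Delta Z_h$, so $X_h-\Delta x_h\le d_h$ and
\[
\Gamma_h\ge-(d_h)_++\lambda_hd_h\ge-|d_h|.
\]
The previous window contains $0$ and $e_{h-1}$, and the window moves by at most one. Hence \eqref{eq:step} gives $|d_h|\le2$. Call round $h$ an \emph{exit} if $d_{h-1}=0\ne d_h$. An exit requires $|e_h-w_h|-2\le\theta<|e_h-w_h|$. Since $\theta$ is independent of $(e_h,w_h)$, this has probability at most $2/R$.

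\emph{Case 2: $d_{h-1}\ne0$ and $d_h\ne0$.} By \eqref{eq:step} the two have the same sign, because the window contains $[-1,1]$. So $o_{h-1}$ and $o_h$ lie at the same end of their windows, and $\Delta x_h=\Delta z_h+\xi_h-r_h$. If $X_h<\widetilde Y_h$, then $X_h-\Delta x_h=A_h-x_h\ge0$, so replacing $X_h$ by $\widetilde Y_h$ cannot increase $\psi_h$. Therefore
\[
\psi_h\ge\tilde p_h\widetilde Y_h-(\bar\mu_h-\Delta z_h+r_h)_+\ge\tilde p_h\widetilde Y_h-(\bar\mu_h-\rho_h)_+-|r_h| .
\]
Using $\Delta Z_h\ge X^*_h$ and \eqref{eq:slack}, we also have $\lambda_h\Delta d_h\ge\lambda_h(X^*_h-\rho_h-\xi_h)-|r_h|$. Adding the two bounds gives $\Gamma_h\ge\Xi_h-2|r_h|$.

\emph{Case 3: $d_{h-1}\ne0=d_h$.} If $d_{h-1}>0$, then $x_h=Z_h\ge Z_{h-1}>x_{h-1}$. If $d_{h-1}<0$, then $\Delta x_h\ge\Delta o_h\ge\Delta w_h\ge-1$. Either way $\psi_h\ge-2$. The term $\lambda_h\Delta d_h=-\lambda_hd_{h-1}$ is negative only if $\lambda_h>0$ and $d_{h-1}>0$. In that case $\Delta z_h\le1$ by \eqref{eq:slack}, so $e_{h-1}\le e_h+1\le w_{h-1}+\theta+2$, that is, $d_{h-1}\le2$. Hence $\Gamma_h\ge-5\ge\Xi_h-7$.

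Case 3 occurs at most once per exit, and the expected number of exits is at most $2H/R$. The event $\{d_{h-1}\neq0\}$ is determined before round $h$, so $\E[\one\{d_{h-1}\ne0\}\Xi_h]\ge0$. Combining the cases with \eqref{eq:push} and \eqref{eq:gamma}, we conclude that
\[
W_0(0)-V\ge-(2+7)\frac{2H}R-2\cdot\frac H{8R}\ge-\frac{19H}R .
\]
This proves Theorem~\ref{thm:tube}.\qed

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:path}
We have $\rho_h\in[0,1]$ and $z_h\in[E_h,A_h]$. If $\rho_{h+1}>\rho_h$, then $z_h=A_h$. If $\rho_{h+1}<\rho_h$, then $z_h=E_h$. If $\rho_h<1$, then $\Delta z_h=\rho_h$.
\end{lemma}
\begin{proof}
The running maximum of $z^\circ$ is feasible and has increments in $[0,(\Delta z^\circ_h)_+]$. Optimality therefore forces $\Delta z^\circ_h\ge0$. Perturbing the single coordinate $z^\circ_h$ shows that $z^\circ_h=A_h$ if $\Delta z^\circ_{h+1}>\Delta z^\circ_h$, and that $z^\circ_h=E_h$ if $\Delta z^\circ_{h+1}<\Delta z^\circ_h$. By induction, $E_h\le z_h\le z^\circ_h$.

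We claim that $\Delta z^\circ_h\le1$ implies $z_{h-1}=z^\circ_{h-1}$, and hence also $z_h=z^\circ_h$. This is clear for $h=1$. For $h>1$, either $\Delta z^\circ_{h-1}\le1$ and induction applies, or $\Delta z^\circ_{h-1}>\Delta z^\circ_h$ and so $z^\circ_{h-1}=E_{h-1}=z_{h-1}$.

The claim gives the last assertion. If $\rho_{h+1}>\rho_h$, then $\Delta z^\circ_h<\min\{1,\Delta z^\circ_{h+1}\}$, so $z_h=z^\circ_h=A_h$. If $\rho_{h+1}<\rho_h$, then $\Delta z^\circ_{h+1}<\Delta z^\circ_h$, so $z_h\le z^\circ_h=E_h$.
\end{proof}

\begin{lemma}\label{lem:regular}
The tube values of any sets $\calD_m$ have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $U_h$ is regular. The map $y\mapsto g_h[U_h](x,p,y)$ is $1$-Lipschitz, and it is constant for $y\ge A_h-x$.
\item $U_{h-1}(x)\le\max_{m,\nu\in\calD_m}Q_h(x,m,\nu)$ for all $x\in[E_{h-1},A_{h-1}]$.
\item $0\le U_h(x)-U_h(z_h)+(x-z_h)_+\le4R$ for all $x\in[E_h,A_h]$.
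\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $U_h$ is regular, as it is for $h=H$. Then so is $f(v)=U_h(\max\{E_h,v\})$. The payoff equals $py+f(x+y)$ when $x+y\le A_h$, and $p(A_h-x)+f(A_h)$ otherwise. It is therefore regular in $x$, and its slopes in $y$ lie in $[p-1,p]$. Expectations and maxima preserve regularity, so $x\mapsto\max Q_h(x,\cdot,\cdot)$ is regular, which gives (b). The function $U_{h-1}$ agrees with it on $I_{h-1}$, is constant to the left, and has slope $-1$ to the right. It is thus regular, and (a) follows by induction. The expression in (c) is unchanged when $x$ is replaced by its nearest point $\bar x\in I_h$. At $\bar x$, regularity places it in $[0,|\bar x-z_h|]$.
\end{proof}

\section{Omitted Details in Section~\ref{sec:ucb}}\label{app:ucb}

We prove Theorem~\ref{thm:upper} from three lemmas, whose proofs follow. Let $\eta=0$ if $J=D$, and $\eta=1/J$ otherwise. Let $K=2+2\lceil\log_2M\rceil/\varepsilon$. Let $\calE$ be the event that every snapshot satisfies $|\hat s_{m,j}-s(q_m,u_j)|\le C_{m,j}$ for all $m$ and $j$.

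\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\Reg_T\le T$, we may assume $\varepsilon<1$.

\paragraph{Optimism.}
Round $Y_1(q_m)$ at random to an adjacent grid point, preserving its conditional mean. This moves it by at most $\eta$. It does not change $\E\min\{\cdot,u_j\}$, because $\min\{\cdot,u_j\}$ is affine between grid points. On $\calE$, Assumption~\ref{as:mono} shows that the rounded law satisfies \eqref{eq:plausible}, so it belongs to $\calD_m$. Fix a snapshot and a calendar, and put $c_h=\min_x(U_h(x)-W_h(x))$. Substituting the rounded laws in \eqref{eq:dp} and using Lemma~\ref{lem:regular}(a) gives
\begin{equation}\label{eq:optimism}
c_{h-1}\ge c_h-\eta\qquad\text{on }\calE .
\end{equation}

\paragraph{Cost of replanning.}
Divide time into maximal stretches with a fixed season and a fixed snapshot. Consider a stretch formed by rounds $h_0+1,\dots,h_1$ of its season. By Lemma~\ref{lem:regular}(c), the oscillation of $U_{h_1}-W_{h_1}$ is at most $8R$. It is zero if $h_1=H$. On $\calE$, inequality \eqref{eq:optimism} then gives
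\begin{align*}
W_{h_0}(Z_{h_0})-W_{h_1}(Z_{h_1})
&\le U_{h_0}(Z_{h_0})-U_{h_1}(Z_{h_1})-c_{h_0}+c_{h_1}+8R\,\one\{h_1<H\}\\
&\le U_{h_0}(Z_{h_0})-U_{h_1}(Z_{h_1})+\eta(h_1-h_0)+8R\,\one\{h_1<H\}.
\end{align*}
Over a season, the left sides sum to $W_0(0)$. A stretch with $h_1<H$ ends with a new snapshot. Using the functions in force in round $t$, define
\[
\delta_t=U_{h-1}(Z_{h-1})-p_tX_t-U_h(Z_h)=U_{h-1}(Z_{h-1})-g_h[U_h](Z_{h-1},p_t,Y_t(p_t)).
\]
Theorem~\ref{thm:tube} and Lemma~\ref{lem:count} show that, on $\calE$,
\begin{equation}\label{eq:decomp}
\Reg_T\le\frac{19T}R+\eta T+8RKJ(1+\log_2T)+\sum_t\delta_t .
\end{equation}

\paragraph{Estimation error.}
Let $\bar\delta_t=\E[\delta_t\mid\calG_t]$ and $g=g_h[U_h](Z_{h-1},p_t,\cdot)$. The payoff is $1$-Lipschitz in the price. By Lemma~\ref{lem:regular}(b) and then Lemma~\ref{lem:width}, on $\calE$ we have
\[
\bar\delta_t\le|q_{\tilde m_t}-p_t|+\E_{y\sim\tilde\nu_t}g(y)-\E[g(Y_t(p_t))\mid\calG_t]\le2\eta+2J\bigl(\varepsilon+4B_{m_t}(\gamma_t)\bigr).
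\]
The variables $\delta_t-\bar\delta_t$ have mean zero and absolute value at most one. So $\Reg_T-\sum_t(\delta_t-\bar\delta_t)$ has the same expectation as $\Reg_T$ and never exceeds $2T$. We bound it on $\calE$ by \eqref{eq:decomp} and Lemma~\ref{lem:count}, and use Lemma~\ref{lem:conf} for the complement. This gives
\[
\E[\Reg_T]\le\frac{19T}R+3\eta T+8RKJ(1+\log_2T)+2J\varepsilon T+16J\sqrt{2LKT}+2 .
\]
Since $\log M\log T=\varepsilon^3T$, we have $K\log T=\order(\varepsilon^2T)$. The bound is therefore $\order(J\varepsilon T+\eta T)$. By the choice of $J$, this is $\order(T\min\{D\varepsilon,\sqrt\varepsilon\})$, as claimed.\qed

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:conf}
$\Prob(\calE)\ge1-1/T$.
\end{lemma}
\begin{proof}
At count zero the required inequality holds because $L\ge1$. List the distinct posted prices in order of first use, and fix $i,n\in[T]$ and $j\in[J]$. Let $\iota_t$ indicate that round $t$ is one of the first $n$ rounds that post the $i$-th listed price and have $\gamma_t\ge u_j$. This indicator is $\calG_t$-measurable.

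Given $\calG_t$, the variable $\zeta_t=\min\{Y_t(p_t),u_j\}-s(p_t,u_j)$ is centered and lies in an interval of length one. Hoeffding's lemma \citep{hoeffding1963} gives $\E[e^{\beta\zeta_t}\mid\calG_t]\le e^{\beta^2/8}$ for every real $\beta$. Hence $\exp(\sum_{t'\le t}\iota_{t'}(\beta\zeta_{t'}-\beta^2/8))$ is a supermartingale. As $\sum_t\iota_t\le n$, Markov's inequality with $\beta=\pm4\sqrt{L/n}$ gives $\Prob(|\sum_t\iota_t\zeta_t|>\sqrt{nL})\le2e^{-2L}$. Since $J\le T$, the union bound over $(i,j,n)$ is at most $2T^3(2T)^{-4}\le1/T$.
\end{proof}

The next lemma shows that the posted price is a good substitute for the requested one.

\begin{lemma}\label{lem:width}
Let $g:[0,1]\to\mathbb R$ be $1$-Lipschitz and constant for $y\ge\gamma_t$, and let $\nu$ be the true demand law at $p_t$. On $\calE$,
\[
|q_{\tilde m_t}-p_t|+|\E_{\tilde\nu_t}g-\E_\nu g|\le2\eta+2J\bigl(\varepsilon+4B_{m_t}(\gamma_t)\bigr).
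\]
\end{lemma}
\begin{proof}
Let $k$ be the largest $j\in\{0,\dots,J\}$ with $u_j\le\gamma_t$. Put $\sigma_j=J(g(u_j)-g(u_{j-1}))\in[-1,1]$ for $j\in[k]$, and $\sigma_{k+1}=0$. The function
\[
\hat g(y)=g(0)+\sum_{j=1}^k(\sigma_j-\sigma_{j+1})\min\{y,u_j\}
\]
interpolates $g$ linearly at $u_0,\dots,u_k$ and is constant afterwards. Hence $|g-\hat g|\le1/J$. If $J=D$, then $u_k=\min\{\gamma_t,1\}$, so $g=\hat g$ on the grid, which carries both laws. In either case,
\[
|\E_{\tilde\nu_t}g-\E_\nu g|\le2\eta+2\sum_{j=1}^k|s_{\tilde\nu_t}(u_j)-s_\nu(u_j)| .
\]
We drop the argument $\gamma_t$ from now on. As shown in the optimism step, \eqref{eq:plausible} has a solution on $\calE$, so $\tilde\nu_t$ satisfies it. If $m_t=\tilde m_t$, each summand is at most $2C_{m_t,j}$, and the claim follows.

Otherwise, let $(a,b)$ be the final bracket. Both $s_{\tilde\nu_t}(u_j)$ and $s_\nu(u_j)$ lie in $[\hat s_{b,j}-C_{b,j},\ \hat s_{a,j}+C_{a,j}]$, and both prices lie in $[q_a,q_b]$. The left side of the claim is thus at most $2\eta+2J(\widehat G_{a,b}+B_a+B_b)$. The loop stopped with $\widehat G_{a,b}\le B_a+B_b+\varepsilon$, and $B_{m_t}=\max\{B_a,B_b\}$.
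\end{proof}

The last lemma bounds the number of snapshots and the sum of the radii.

\begin{lemma}\label{lem:count}
On $\calE$, at most $K$ distinct prices are posted, at most $KJ(1+\log_2T)$ new snapshots are taken, and $\sum_tB_{m_t}(\gamma_t)\le2\sqrt{2LKT}$.
\end{lemma}
\begin{proof}
All brackets are nodes of one fixed binary tree. Define
\[
G_{a,b}=q_b-q_a+\frac1J\sum_{j=1}^J\bigl(s(q_a,u_j)-s(q_b,u_j)\bigr).
\]
Its summands are nonnegative by Assumption~\ref{as:mono}. So on $\calE$, a bracket that is ever split has $G_{a,b}\ge\widehat G_{a,b}-B_a-B_b>\varepsilon$. The brackets of a given depth have disjoint interiors, so their values $G_{a,b}$ sum to at most $2$. Splits occur at no more than $\lceil\log_2M\rceil$ depths. Every posted index is $1$, $M$, or the midpoint of a split bracket, which proves the first claim.

At most $KJ$ counts ever become positive. A count at least doubles between two snapshots that it triggers, so it triggers at most $1+\log_2T$ of them.

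At the start of each round, $N_{m,j}+1\le2\max\{1,\bar N_{m,j}\}$, and so $C_{m,j}\le\sqrt{2L/(N_{m,j}+1)}$. Every radius in $B_{m_t}(\gamma_t)$ has its count increased in round $t$. Writing $N^{\mathrm{end}}_{m,j}$ for the final counts and applying Cauchy--Schwarz over the posted prices, we obtain
\[
\sum_tB_{m_t}(\gamma_t)\le\frac1J\sum_{j=1}^J\sum_m2\sqrt{2LN^{\mathrm{end}}_{m,j}}\le2\sqrt{2LKT}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Part (c) is known. For every posted-price policy and all large $T$, some law of i.i.d.\ valuations on $[0,1]$ forces regret $\Omega(T^{2/3})$ against the best fixed price (\citealp{kleinberg2003}; see \citealp[Appendix~C]{zhang2026}). This is our model with one-round seasons, unit stock and binary demand. Restricting the benchmark to the grid lowers it by at most $T/M\le1$.

We now prove (a), and indicate at the end the change needed for (b). Let $K_0=51200$ and $T\ge K_0$, and set
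\[
K=\max\Bigl\{K_0,\Bigl\lceil\Bigl(\frac{70\,T}{\log(M/T)}\Bigr)^{1/3}\Bigr\rceil\Bigr\},\qquad
n=\min\Bigl\{\Bigl\lfloor\frac D8\Bigr\rfloor,\Bigl\lfloor\sqrt{K/2}\Bigr\rfloor\Bigr\},\qquad f=\frac{2n^2}K .
\]
Then $K\le T$, $n\ge160$ and $f\le1$. We measure quantities and revenue in units of $\delta=\lfloor D/(8n)\rfloor/D$, with $\delta=1/(8n)$ if $D=\infty$. Thus $1/(16n)\le\delta\le1/(8n)$. Each season has two rounds and starts with one lot of $8n$ units. If $T$ is odd, the last round has no stock.

\paragraph{Step 1: the instances.}
Let $\kappa=1/16$, and let $v(y)=\kappa(1+8n/y)$ for even $y\in[4n,8n]$. Call a price \emph{low} if $p\le3\kappa=v(4n)$, and \emph{high} otherwise. At a low price $p$, demand is deterministic and equals the largest even $y\in[4n,8n]$ with $v(y)\ge p$.

For $0\le i\le K$, define
\[
\kappa'=\kappa\Bigl(1+\frac1{3n}\Bigr)\le\frac1{12},\qquad b_i=\frac12+\frac i{2K},\qquad\alpha_i=\frac{3\kappa}{b_i-\kappa'}\in[0.2,\,0.45].
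\]
For $i\in[K]$ these satisfy
\begin{equation}\label{eq:drop}
\frac{\alpha_{i-1}-\alpha_i}{\alpha_{i-1}}=\frac1{2K(b_i-\kappa')}\in\Bigl[\frac1{2K},\frac{1.2}K\Bigr].
\end{equation}
In each \emph{cell} $(b_{i-1},b_i]$, choose an allowed price $\tau_i$ uniformly and independently. For a high price $p$, let $\alpha(p)=\alpha_i$, where $i$ is the number of indices $i'$ with $\tau_{i'}<p$. Let $S$ be uniform on the $n$ odd integers in $(2n,4n)$, so that $\E S=3n$. Demand at a high price $p$ is $S$ with probability $\alpha(p)$, and zero otherwise. We call this the \emph{plain} instance.

Finally, choose $i^*\in[K]$ uniformly and independently. The \emph{planted} instance differs only at the price $\tau_{i^*}$, where $S$ is replaced by $S'$. The variable $S'$ equals $S$ with probability $1-f$, and each of $S\pm1$ with probability $f/2$.

\paragraph{Step 2: Assumption~\ref{as:mono} holds.}
Demand at low prices is nonincreasing and at least $4n$. Demand at high prices is at most $4n$, and $\alpha(\cdot)$ is nonincreasing. It remains to compare $\tau_{i^*}$, where $\alpha=\alpha_{i^*-1}$, with the other high prices. Write $\sigma(u)=\E\min\{S,u\}$ and $\sigma'(u)=\E\min\{S',u\}$. Summing over the values $y$ of $S$,
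\[
\sigma(u)-\sigma'(u)=\frac f{2n}\sum_y(1-|u-y|)_+\in\Bigl[0,\frac nK\Bigr].
\]
This difference vanishes for $u\le2n$, and $\sigma(u)\ge2n$ for $u\ge2n$. Hence $(1-\frac1{2K})\sigma\le\sigma'\le\sigma$. By \eqref{eq:drop}, $\alpha_{i^*}\sigma\le\alpha_{i^*-1}\sigma'\le\alpha_{i^*-1}\sigma$, as required.

\paragraph{Step 3: only the planted price is a good opening price.}
In cell $i$ we have $\alpha(p)\le\alpha_{i-1}$ and $p\le b_{i-1}+1/(2K)$. For high $p\le1/2$ we have $\alpha(p)=\alpha_0$. Since $b_i\alpha_i\le3.6\kappa$, every high price satisfies
\begin{equation}\label{eq:high}
p\,\alpha(p)\le4\kappa,\qquad3n\,\alpha(p)(p-\kappa')\le9\kappa n+n/K .
\end{equation}
By Jensen's inequality, a high price therefore earns at most $4\kappa\min\{x,3n\}$ in one round with stock $x$. This includes the planted price.

For an integer $x\in[4n,8n]$, let
\[
F(x)=\kappa\bigl(x+8n-\one\{x\text{ odd}\}\bigr)\ge12\kappa n .
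\]
We claim that the best second-round revenue from stock $x$ lies in $[F(x)-8n/M,\ F(x)]$. High prices earn at most $12\kappa n$. A low price with demand $y\le x$ earns at most $v(y)y=\kappa(y+8n)\le F(x)$. A low price with demand $y>x$ earns at most $v(y)x=\kappa(x+8nx/y)\le\kappa(x+8n-1)$, because $x+1\le y\le8n$. Conversely, take the largest even $y\le x$ and post the largest allowed price not above $v(y)$. This earns at least $(v(y)-1/M)y\ge F(x)-8n/M$.

Now consider the opening price. A low opening price that leaves stock $x\le4n$ earns at most $\kappa(16n-x)$. The second round then earns at most $\max\{3\kappa x,\,4\kappa\min\{x,3n\}\}$. The total is at most $25\kappa n$.

A high opening price $p$ with demand $Y$ leaves $8n-Y\in[4n,8n]$, and
\[
\E[pY+F(8n-Y)]=16\kappa n+3n\,\alpha(p)(p-\kappa')+\kappa f\alpha(p)\one\{p=\tau_{i^*}\}.
\]
For $p\ne\tau_{i^*}$ this is at most $25\kappa n+n/K$, by \eqref{eq:high}. For $p=\tau_{i^*}$ it is at least $25\kappa n+f/80$. Since $M\ge8K$ and $n\ge160$, every opening price other than $\tau_{i^*}$ loses at least
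\[
\frac{n^2}{40K}-\frac nK-\frac{8n}M\ge\frac{n^2}{80K}
\]
units in expectation. In normalized terms, the loss is at least $n/(1280K)$ per season.

\paragraph{Step 4: the planted price is hard to find.}
We allow the learner to see uncensored demand. The planted and plain instances generate the same interaction until $\tau_{i^*}$ is first posted, and the plain instance does not involve $i^*$. So the probability of ever posting $\tau_{i^*}$ equals
\[
\frac1K\sum_{i=1}^K\Prob_{\mathrm{plain}}(\tau_i\text{ is posted}).
\]
Let $k=\lceil4T/K\rceil\le5T/K$. At most $K/4$ cells receive more than $k$ posts. Let $\mathcal H_i(\tau)$ be the event that $\tau$ is among the first $k$ posts in cell $i$. We show that $\Prob_{\mathrm{plain}}(\mathcal H_i(\tau_i))\le1/4$.

Condition on the other $\tau_{i'}$. Let $\Prob_\tau$ be the law of the plain interaction when $\tau_i=\tau$. Let $\Prob_0$ be its law when $\alpha(p)=\alpha_{i-1}$ throughout cell $i$. In both cases stop after the $k$-th post in cell $i$, or at time $T$ if that comes first. The demand laws differ only in cell $i$. By \eqref{eq:drop}, their $\chi^2$-divergence there is at most
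\[
\frac{(\alpha_{i-1}-\alpha_i)^2}{\alpha_{i-1}(1-\alpha_{i-1})}\le\frac2{K^2}.
\]
Each post in cell $i$ thus multiplies the conditional second moment of the likelihood ratio by at most $1+2/K^2$, and other posts leave the ratio unchanged. So $\E_0[(\mathrm d\Prob_\tau/\mathrm d\Prob_0)^2]\le e^{2k/K^2}\le(M/T)^{1/7}$. Cauchy--Schwarz gives
\[
\Prob_\tau(\mathcal H_i(\tau))^2\le(M/T)^{1/7}\,\Prob_0(\mathcal H_i(\tau)).
\]
The cell contains at least $M/(4K)$ allowed prices, and $\Prob_0$ does not depend on $\tau$. The average of $\Prob_0(\mathcal H_i(\tau))$ over $\tau$ is therefore at most $4Kk/M\le20T/M$. By Jensen's inequality and $M/T\ge1000$,
\[
\Prob_{\mathrm{plain}}(\mathcal H_i(\tau_i))^2\le20\,(M/T)^{-6/7}\le\frac1{16}.
\]
It follows that $\tau_{i^*}$ is ever posted with probability at most $1/4+1/4=1/2$.

\paragraph{Step 5: conclusion.}
Given the instance, the history and the opening price, every season has nonnegative expected regret. By Steps 3 and 4, the expected regret averaged over planted instances is at least
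\[
\frac12\Bigl\lfloor\frac T2\Bigr\rfloor\frac n{1280K}.
\]
If $K=K_0$, this is $\Omega(T)$. Otherwise $K=\order((T/\log(M/T))^{1/3})$ and $n/K=\Omega(\min\{D/K,K^{-1/2}\})$. Some planted instance has at least the average regret, which proves (a).

For (b), take $K=K_0$ and draw each $\tau_i$ uniformly from its whole cell. Steps 2 and 3 hold without the term $8n/M$. In Step 4, the second moment is still at most $e^{2k/K^2}<\infty$, while the average of $\Prob_0(\mathcal H_i(\tau))$ over $\tau$ is now zero. Hence $\Prob_{\mathrm{plain}}(\mathcal H_i(\tau_i))=0$, and the last display gives $\Omega(T)$.\qed

\end{document}
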